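# How Much Diversity Distributed Kernel Learning Needs: Theory and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li and Wang proposed that diversity among local estimates improves divide-and-conquer learning. We determine the largest possible improvement for regression with a Sobolev kernel of order $\beta$ in dimension $d\ge3$. Suppose that $N$ samples are split into blocks of size $n$, each machine holds a kernel expansion on its own block, and the expansions have expected diversity at most $D$. For a fixed noise level and at least polylogarithmically many machines, the minimax risk of their average over the unit ball has order
$$\min\Big\{1,\ N^{-\frac{\alpha}{\alpha+1}}+\frac{1}{n^{\alpha}D}\Big\},\qquad \alpha=\frac{2\beta}{d}.$$
The lower bound allows arbitrary algorithms and unlimited communication. A modified max-diversity algorithm attains it. In dimensions one and two, the same law holds if and only if $\beta<d$.

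## I. Introduction

Splitting a sample among machines makes kernel methods affordable, but too fine a split loses accuracy. Let $N=mn$ independent examples be divided into blocks $\mathcal S_1,\dots,\mathcal S_m$ of size $n$. Given a kernel $K$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$, machine $i$ holds a function
$$f_i\in V_i:=\operatorname{span}\{K_x:(x,y)\in\mathcal S_i\},\qquad K_x=K(x,\cdot).$$
The output and the diversity are
$$\bar f=\frac1m\sum_{i}f_i,\qquad \Delta=\frac1m\sum_i\|f_i-\bar f\|_{\mathcal H}^2=\frac1{2m^2}\sum_{i\ne j}\|f_i-f_j\|_{\mathcal H}^2 .$$

When the kernel eigenvalues decay as $j^{-\alpha}$, averaging local ridge estimates attains the centralized rate $N^{-\alpha/(\alpha+1)}$ provided that $m$ is small enough [2], [3]. For smoothing splines the limit is $m\approx N^{\alpha/(\alpha+1)}$ [4], [5]. Beyond it, the approximation error $n^{-\alpha}$ of one machine dominates.

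Liu, Li and Wang [1] suggested diversity as a remedy. For an $\eta$-strongly convex risk $R$, their bound for averaged empirical minimizers reads
$$R(\bar f)-\min R\le \mathcal O\Big(\frac{H_*}{n}+\frac1{n^2}\Big)-\frac\eta2\Delta,$$
up to logarithmic and covering factors, where $H_*$ is the expected loss of the optimum. This led them to max-diversity distributed learning (MDD), whose kernel version moves the $f_i$ apart within the spaces $V_i$. Once moved, the $f_i$ are no longer empirical minimizers. The bound therefore does not say how much MDD, or any other algorithm, can gain.

Our first contribution answers this question. On the unit ball of $\mathcal H$, every algorithm obeys
$$\text{worst-case risk}\ \gtrsim\ \min\Big\{1,\ \frac{n^{-\alpha}}{\text{worst-case expected diversity}}\Big\},$$
and this is sharp down to the centralized rate. So diversity is necessary for passing the machine limit, and at best it divides the single-machine error. We also identify exactly the Sobolev kernels for which this law holds.

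Our second contribution concerns MDD. Over an explicit range of weights, the kernel equations of [1] cannot improve the order $n^{-\alpha}$. After rescaling and one refit, they attain the whole optimal curve.

Section II states the risk bounds, Section III treats the algorithm, and Section IV concludes. Section V contains the proofs.

## II. Error Analysis under a Diversity Budget

### A. Assumptions

Norms and inner products without a subscript are those of $\mathcal H$. The subscript $\rho$ refers to $L^2(\rho)$.

**Assumption 1.** The inputs are i.i.d. from a distribution $\rho$ on $[0,1]^d$ whose density lies between two positive constants. The labels are $y=f_*(x)+\varepsilon$, with independent noise $\varepsilon\sim N(0,\sigma^2)$ and $0\le\sigma\le1$. There are $m\ge2$ machines.

**Assumption 2.** $\mathcal H$ is the Sobolev space $H^\beta([0,1]^d)$ with an equivalent norm, and $\alpha:=2\beta/d>1$.

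These assumptions hold throughout and cover all Matérn kernels. The next one is used only for lower bounds.

**Assumption 3.** Either $d\ge3$ or $\beta<d$.

Let $T=\mathbb E[K_x\otimes K_x]$, so that $\langle f,Tf\rangle=\|f\|_\rho^2$. Let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues, with eigenfunctions $\varphi_j$ forming an orthonormal basis of $L^2(\rho)$. Then $\langle f,\varphi_j\rangle=\langle f,\varphi_j\rangle_\rho/\mu_j$. We use two classical facts about Sobolev spaces (see [11], [12]):
$$\mu_j\asymp j^{-\alpha},\qquad \|f\|_\infty\le C\|f\|^{1/\alpha}\|f\|_\rho^{1-1/\alpha}.\tag{1}$$

Fix $1\le s<2$ and define the target class
$$\mathcal F_s=\Big\{f:\sum_j\mu_j^{-s}\langle f,\varphi_j\rangle_\rho^2\le1\Big\}.$$
Thus $\mathcal F_1$ is the unit ball of $\mathcal H$. Constants $c,C,C_0,C_1,\dots$ are positive and depend only on $d,\beta,K,\rho,s$.

An *ensemble* is a tuple $(f_1,\dots,f_m)$ with $f_i\in V_i$. Each $f_i$ may be any measurable function of the entire sample and of additional randomness. Its risk is $\mathcal E=\mathbb E\|\bar f-f_*\|_\rho^2$. For $D>0$, define
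$$\mathfrak R(D)=\inf\Big\{\sup_{f_*\in\mathcal F_s}\mathcal E\ :\ \text{ensembles with }\sup_{f_*\in\mathcal F_s}\mathbb E\Delta\le D\Big\}.$$

### B. The Optimal Rate

The basic inequality holds for each target separately.

**Theorem 1.** Under Assumption 3, for every ensemble, every $f_*\in L^2(\rho)$ and every $\tau>0$,
$$\mathcal E+C_0\,n^\alpha\tau^2\,\mathbb E\Delta\ \ge\ \sum_j\frac{\tau^2}{\mu_j^2+\tau^2}\langle f_*,\varphi_j\rangle_\rho^2 .\tag{2}$$
This remains true if the ensemble is given $f_*$.

The number of machines does not appear in (2). To state the minimax rate, put
$$\nu_\sigma=\Big(\frac{\sigma^2}{N}\Big)^{\frac{\alpha}{s\alpha+1}},\qquad \nu_D=(n^\alpha D)^{-\frac1{2-s}},\qquad \nu_0=\Big(\frac{C_1\log^2N}{N}\Big)^{\alpha},$$
where $C_1$ is a sufficiently large constant.

**Theorem 2.** The following hold for all $n\ge1$ and $D>0$.

(a) Under Assumption 3, $\ \mathfrak R(D)\ge c\min\{1,\ \nu_\sigma^s+\nu_D^s\}$.

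(b) If $m\ge C_1\log^{\alpha+1}N$, then $\ \mathfrak R(D)\le C\min\{1,\ \nu_\sigma^s+\nu_D^s+\nu_0^s\}$.

For fixed $\sigma>0$ we have $\nu_0=o(\nu_\sigma)$. The two bounds then match with no logarithmic gap, which gives the following consequence.

**Corollary 1.** Let Assumption 3 hold, fix $\sigma>0$, and let $N\to\infty$ with $m\ge C_1\log^{\alpha+1}N$. The centralized rate $N^{-s\alpha/(s\alpha+1)}$ is attainable with diversity budget $D$ if and only if
$$D=\Omega\Big(n^{-\alpha}N^{\frac{(2-s)\alpha}{s\alpha+1}}\Big).$$

The RKHS hypothesis space in [1] is a ball of fixed radius $B$. If all $f_i$ lie in that ball, then $\Delta\le B^2$. Theorem 2(a) then gives worst-case risk $\Omega(n^{-\alpha})$ on $\mathcal F_1$, however many machines there are and however much they communicate.

### C. Dimensions One and Two

Assumption 3 is exactly the condition under which the law holds.

**Theorem 3.** Suppose that $d\le2$ and $\beta\ge d$. For every fixed $n\ge2$,
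$$\limsup_{m\to\infty}\mathfrak R(D)=o\big(D^{-s/(2-s)}\big)\qquad\text{as }D\to\infty.$$
In particular, the conclusion of Theorem 2(a) fails.

The cause is close pairs of inputs. A machine with two nearby inputs can produce high frequencies through $K_x-K_{x'}$ at a small cost in norm. In low dimension, such pairs are frequent enough to change the rate.

### D. Comparison with Related Work

The sharp machine limits in [4], [5] concern one estimator, the average of independently trained ridge solutions. Theorem 1 covers every choice of local coefficients under multivariate random design, and it quantifies what passing the limit costs.

Lin, Wang and Zhou [6] add communication to distributed ridge regression. In our notation, their guarantees still require $m\le N^{1-\alpha/(s\alpha+1)}$, and they do not control diversity.

The ambiguity decomposition [9] and its extensions [10] express the risk of a given ensemble as an average risk minus a diversity term. Wood et al. [10] stress that the terms cannot be varied independently. These identities do not determine which pairs of risk and diversity are attainable. We know of no earlier minimax rate under an RKHS diversity budget.

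Several of our tools have precedents.

- Testing a sum of subspace components by duality is familiar from subspace correction methods [13]. For $n=1$ it is close to the norm-constrained kernel quadrature of Bach [20].
- Interpolation by disjoint bumps appears in [14], [15], and we use it for $\beta<d$. For larger $\beta$ its expected squared norm is infinite, so we need a different interpolant.
- The averaged resolvent in our upper bound also drives FedProx. Su, Xu and Yang [7] compare the resulting spectrum with the pooled one up to a factor of order $1+1/\lambda$, where $\lambda$ is the local ridge parameter. At $\lambda\asymp n^{-\alpha}$ this loses a factor $n^\alpha$, whereas Lemma 2 loses a constant.
- Lemma 4 uses the Jensen argument for random Riccati recursions from Kalman filtering [16]. Mourtada and Rosasco [17] bound the expected resolvent within a constant factor when $\lambda\gtrsim1/n$.

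## III. Rate-Optimal Max-Diversity Learning

### A. The Algorithm

Fix $\nu>0$ and $\gamma<1$. We seek functions $f_1,\dots,f_m$, with average $\bar f$, such that
$$f_i=\operatorname*{arg\,min}_{f\in\mathcal H}\ \frac1n\sum_{(x,y)\in\mathcal S_i}\Big[(f(x)-y)^2-\gamma\big(f(x)-\bar f(x)\big)^2\Big]+\nu\|f\|^2.\tag{3}$$
Here $\bar f$ is held fixed in each minimization. This is the negative correlation objective of Liu and Yao [8], with a ridge penalty, applied to disjoint blocks. The choice $\gamma=0$ gives ordinary divide-and-conquer. We show in Section V-C that (3) has a unique solution and that $f_i\in V_i$.

> **Algorithm 1.** Input: the blocks, $\nu$ and $\gamma$.
>
> 1. Solve (3), and call the resulting average $u$.
> 2. Replace each label $y$ by $u(x)$ and solve (3) again.
> 3. Output the second ensemble.

The second pass limits the diversity spent on fitting noise.

**Theorem 4.** Put $\lambda=\nu/(1-\gamma)$ and $e(\nu)=\nu^s+\sigma^2\nu^{-1/\alpha}/N$.

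(a) Suppose that $m\ge C_1\log^{\alpha+1}N$, $\nu\ge\nu_0$ and $\lambda\ge C_2n^{-\alpha}$. For every $f_*\in\mathcal F_s$, both passes have risk at most $Ce(\nu)$. The second pass also satisfies $\mathbb E\Delta\le C\lambda\nu^{-2}e(\nu)$.

(b) Under Assumption 3, for all $\nu>0$ and $\gamma<1$, the first pass has worst-case risk over $\mathcal F_s$ at least $c\min\{1,(1-\gamma)^sn^{-s\alpha}\}$.

In the setting of Corollary 1, take $0\le\gamma<1$ and tune $\nu$ optimally. The worst-case risk of (3) then has exact order
$$N^{-\frac{s\alpha}{s\alpha+1}}+(1-\gamma)^s\,n^{-s\alpha}.$$

### B. Relation to the Original MDD

With ridge parameter $\lambda_0>0$ and diversity weight $\gamma_0$, the kernel equations of [1, Section III-B] are
$$\Big(\frac1n\mathbf K_{\mathcal S_i}+\lambda_0\mathbf I\Big)\mathbf w_i=\frac1n\mathbf y_{\mathcal S_i}-\frac{\gamma_0}{2(m-1)}\sum_{j\ne i}\mathbf K_{\mathcal S_i,\mathcal S_j}\mathbf w_j,\tag{4}$$
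where $\mathbf w_i$ is the coefficient vector of $f_i$.

**Corollary 2.** Let $t=n\gamma_0/2\in[0,m-1)$. The solution of (4), multiplied by $1+t$, solves (3) with
$$\gamma=\frac{mt}{(m-1)(1+t)},\qquad \nu=\frac{\lambda_0}{1+t}.$$
Under Assumption 3, the unscaled solution has worst-case risk at least $cn^{-s\alpha}$, for every such $t$ and every $\lambda_0$.

**Remark.** We analyze exact solutions of (4). The componentwise division shortcut in [1, Lemma 4] is invalid: for $\mathbf A=\mathbf I$, $\mathbf b=(1,1)$ and $\mathbf d=(1,0)$, it returns $(1,1)$ in place of $\mathbf A^{-1}\mathbf d$.

## IV. Conclusion

For averages of local Sobolev kernel expansions, a diversity budget $D$ reduces the error $n^{-\alpha}$ on the unit ball to order $n^{-\alpha}/D$, until the centralized rate is reached. No algorithm does better when $d\ge3$ or $\beta<d$, and this condition is necessary. We have not determined the exact rate in the remaining low-dimensional cases or for the Gaussian kernel.

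## V. Proof

### A. The Key Idea

Fix $g\in\mathcal H$. Suppose that $w_i\in\mathcal H$ equals $g$ on the inputs of $\mathcal S_i$ and vanishes on those of $\mathcal S_{i+1}$, with indices modulo $m$. Then $g-w_i\perp V_i$ and $w_i\perp V_{i+1}$. Hence every ensemble satisfies
$$\langle g,\bar f\rangle=\frac1m\sum_i\langle w_i,\,f_i-f_{i+1}\rangle .\tag{5}$$
The average is thus determined by differences between local estimates. If the $w_i$ have small norm, low diversity forces the mean of $\bar f$ to be much smoother than a typical member of $\mathcal H$.

For the upper bound, we show that (3) behaves like centralized ridge regression, with the covariance replaced by a harmonic mean of the local covariances.

We repeatedly use one consequence of (1):
$$\text{for each }t>0\text{ there is }k\text{ with }c\min\{1,t\}\le\mu_k\le t.\tag{6}$$

### B. Proof of Theorem 1

The following lemma is proved in Section V-G.

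**Lemma 1.** Let Assumption 3 hold, let $x_1,\dots,x_{2n}$ be i.i.d. from $\rho$, and let $g\in\mathcal H$. There is a random $w\in\mathcal H$ such that, almost surely, $w(x_j)=g(x_j)$ for $j\le n$ and $w(x_j)=0$ for $j>n$, and
$$\mathbb E\|w\|^2\le Cn^\alpha\|g\|_\rho^2 .$$

We may assume that the left side of (2) is finite. Take the $w_i$ in (5) from Lemma 1. Since $\frac1m\sum_i\|f_i-f_{i+1}\|^2\le4\Delta$, the Cauchy–Schwarz inequality gives
$$\big(\mathbb E\langle g,\bar f\rangle\big)^2\le C_0n^\alpha\|g\|_\rho^2\,\mathbb E\Delta .$$
No independence between the $w_i$ and the $f_i$ is needed here.

Write $a_j=\mathbb E\langle\bar f,\varphi_j\rangle_\rho$ and $c_j=\langle f_*,\varphi_j\rangle_\rho$. Take $g=\sum_{j\le k}(a_j/\mu_j)\varphi_j$ and let $k\to\infty$ to get
$$\sum_j\frac{a_j^2}{\mu_j^2}\le C_0n^\alpha\,\mathbb E\Delta .$$
Jensen's inequality gives $\mathcal E\ge\sum_j(a_j-c_j)^2$. Now (2) follows from
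$$\min_{a\in\mathbb R}\Big[(a-c_j)^2+\frac{\tau^2a^2}{\mu_j^2}\Big]=\frac{\tau^2c_j^2}{\mu_j^2+\tau^2}.\qquad\blacksquare$$

For later use, choosing $f_*=\mu_k^{s/2}\varphi_k\in\mathcal F_s$ and $\tau=\mu_k$ yields
$$\mathcal E\ge\tfrac12\mu_k^s-C_0n^\alpha\mu_k^2\,\mathbb E\Delta .\tag{7}$$

### C. Proof of Theorem 4

Let $T_i=\frac1n\sum_{\mathcal S_i}K_x\otimes K_x$ and $\widehat T=\frac1m\sum_iT_i$. Define $\widetilde T$ by
$$(\widetilde T+\lambda)^{-1}=\frac1m\sum_i(T_i+\lambda)^{-1}.$$
The right side is at most $\lambda^{-1}I$, so $\widetilde T\succeq0$. The harmonic–arithmetic mean inequality gives $\widetilde T\preceq\widehat T$. The next lemma is proved in Section V-H.

**Lemma 2.** If $m\ge C_1\log^{\alpha+1}N$ and $\lambda\ge C_2n^{-\alpha}$, there is a function $\Gamma\ge1$ of the inputs such that $\mathbb E\Gamma^2\le C$ and
$$T+\nu\preceq\Gamma(\widetilde T+\nu)\qquad\text{for all }\nu\ge\nu_0 .$$

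*Solving (3).* Put
$$q=\frac1{1-\gamma}=\frac\lambda\nu,\quad b_i=\frac1n\sum_{\mathcal S_i}yK_x,\quad g_i=(T_i+\lambda)^{-1}b_i,\quad B_i=T_i(T_i+\lambda)^{-1}.$$
A bar denotes the average over $i$, so $\bar B=\widetilde T(\widetilde T+\lambda)^{-1}$. Each objective in (3) is strongly convex, with optimality condition
$$\big((1-\gamma)T_i+\nu\big)f_i=b_i-\gamma T_i\bar f.\tag{8}$$
Equivalently, $f_i=qg_i-(q-1)B_i\bar f$, which lies in $V_i$. Averaging gives the unique solution
$$\bar f=(\widetilde T+\nu)^{-1}(\widetilde T+\lambda)\,\bar g .$$

Set $F=\widetilde T(\widetilde T+\nu)^{-1}$. If the labels are $u(x)$ for some $u\in\mathcal H$, then $g_i=B_iu$. In that case $\bar f=Fu$ and $f_i=B_iv$, where $v=(\widetilde T+\lambda)(\widetilde T+\nu)^{-1}u$. Since $B_i^2\preceq B_i$,
$$\Delta\le\langle v,(\bar B-\bar B^2)v\rangle=\lambda\big\langle u,\widetilde T(\widetilde T+\nu)^{-2}u\big\rangle\le\frac q4\|u\|^2.\tag{9}$$

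For the original labels, condition on the inputs. Then $\bar g$ has mean $\bar Bf_*$ and covariance
$$\frac{\sigma^2}{N\lambda}\cdot\frac1m\sum_i(B_i-B_i^2)\preceq\frac{\sigma^2}{N\lambda}(\bar B-\bar B^2).$$
The first pass therefore outputs $u=Ff_*+\zeta$, where $\zeta$ is conditionally centered and
$$\operatorname{Cov}\zeta\preceq\frac{\sigma^2}N\,\widetilde T(\widetilde T+\nu)^{-2}.\tag{10}$$
The second pass outputs $F^2f_*+F\zeta$.

*Part (a).* For $f_*\in\mathcal F_s$, Lemma 2 gives
$$\langle f_*,(\widetilde T+\nu)^{-1}f_*\rangle\le\Gamma\sup_{\mu>0}\frac{\mu^{s-1}}{\mu+\nu}\le\Gamma\nu^{s-2}.\tag{11}$$
For $k\in\{1,2\}$ we have $0\preceq I-F^k\preceq2\nu(\widetilde T+\nu)^{-1}$, and these operators commute. Thus
$$\|(I-F^k)f_*\|_\rho^2\le\Gamma\big\langle f_*,(I-F^k)^2(\widetilde T+\nu)f_*\big\rangle\le4\Gamma^2\nu^s .$$

By (10) and Lemma 2, both $\zeta$ and $F\zeta$ have covariance at most $\Gamma\sigma^2(T+\nu)^{-1}/N$. Each therefore contributes at most $\Gamma\sigma^2\mathcal N(\nu)/N$ to the conditional risk, where (1) gives
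$$\mathcal N(\nu):=\operatorname{tr}T(T+\nu)^{-1}\le C\nu^{-1/\alpha}.$$
Taking expectations proves both risk bounds.

By (9), the second pass has $\Delta\le\lambda\langle u,(\widetilde T+\nu)^{-1}u\rangle$. By (10) and (11), its conditional expectation is at most
$$\lambda\nu^{-2}\Big(\Gamma\nu^s+\frac{\sigma^2}N\operatorname{tr}F\Big).$$
The function $z\mapsto z/(z+\nu)$ is operator monotone and operator concave. Hence $\mathbb E\operatorname{tr}F\le\mathbb E\operatorname{tr}\widehat T(\widehat T+\nu)^{-1}\le\mathcal N(\nu)$, which proves the diversity bound.

*Part (b).* The output is linear in the labels. By Jensen's inequality, it suffices to treat $\sigma=0$. For $f_*=\mu_k^{s/2}\varphi_k$, (9) gives $\Delta\le q\mu_k^{s-1}/4$. Then (7) gives $\mathcal E\ge\mu_k^s/4$ whenever $\mu_k\le(C_0qn^\alpha)^{-1}$. Apply (6). $\blacksquare$

### D. Proof of Theorem 2

*Part (a).* By (7), the worst-case risk is at least $\mu_k^s/4$ whenever $\mu_k^{2-s}\le(4C_0n^\alpha D)^{-1}$. By (6), it is at least $c\min\{1,\nu_D^s\}$.

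The term $\nu_\sigma^s$ is the classical lower bound for all estimators. For $\sigma>0$, let
$$k=\big\lceil(N/\sigma^2)^{1/(s\alpha+1)}\big\rceil,\qquad \epsilon^2=\min\{\sigma^2/(4N),\ \mu_k^s/k\}.$$
The functions $\epsilon\sum_{j\le k}\pm\varphi_j$ lie in $\mathcal F_s$. The sample laws of two such functions differing in one sign have Kullback–Leibler divergence $2N\epsilon^2/\sigma^2\le1/2$. Assouad's lemma gives risk at least $ck\epsilon^2\ge c'\nu_\sigma^s$.

*Part (b).* Run Algorithm 1 with
$$\lambda=C_2n^{-\alpha},\qquad \nu=\max\{\nu_0,\nu_\sigma,C_3\nu_D\},\qquad\gamma=1-\nu/\lambda .$$
Since $\nu\ge\nu_\sigma$, we have $e(\nu)\le2\nu^s$. Theorem 4(a) gives risk at most $C\nu^s$. It also gives $\mathbb E\Delta\le Cn^{-\alpha}\nu^{s-2}\le D$ when $C_3$ is large. Finally, the zero ensemble has $\Delta=0$ and risk at most $\mu_1^s$. $\blacksquare$

### E. Proof of Theorem 3

Let $P_i$ be the orthogonal projection onto $V_i$, and put $[g]^2=\mathbb E\|P_1g\|^2$ for $g\in\mathcal H$.

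*Step 1: the set $\{g:[g]\le1\}$ is precompact in $L^2(\rho)$.* Since $\beta\ge d$, functions in $\mathcal H$ extend boundedly to $H^d(\mathbb R^d)$. For $r=|x-x'|$, Fourier inversion and Cauchy–Schwarz give
$$\|K_x-K_{x'}\|^2\le C\int_{\mathbb R^d}\frac{\min\{4,r^2|\omega|^2\}}{(1+|\omega|^2)^d}\,d\omega\le C\theta(r),\qquad\theta(r):=r^d\log(4/r).$$
The space $V_1$ contains $K_{x_1}$ and $K_{x_1}-K_{x_2}$ for two independent inputs $x_1,x_2$. Projecting onto each of these vectors shows that
$$\|g\|_\rho^2+\iint\frac{(g(x)-g(x'))^2}{\theta(|x-x'|)}\,d\rho(x)\,d\rho(x')\le C[g]^2.\tag{12}$$

Let $J_\delta(x,x')=\mathbf 1\{|x-x'|>\delta\}/\theta(|x-x'|)$ and $\Lambda_\delta(x)=\int J_\delta(x,x')\,d\rho(x')$. As $\delta\to0$,
$$\inf_x\Lambda_\delta(x)\ge c\int_\delta^{1/2}\frac{dr}{r\log(4/r)}\longrightarrow\infty .$$
For small $\delta$, the integral operator $G_\delta$ with bounded kernel $J_\delta(x,x')/\Lambda_\delta(x)$ is compact on $L^2(\rho)$. Jensen's inequality and (12) give
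$$\|g-G_\delta g\|_\rho^2\le C[g]^2\big/\inf_x\Lambda_\delta(x).$$
The set $\{[g]\le1\}$ is bounded in $L^2(\rho)$ by (12), so it is totally bounded. In particular,
$$\epsilon_l:=\sup_{[g]\le1}\sum_{j>l}\langle g,\varphi_j\rangle_\rho^2\longrightarrow0 .$$

*Step 2: unbiased local representations.* Let $f\in\operatorname{span}\{\varphi_1,\dots,\varphi_k\}$. By (12), the map $P_1g\mapsto\langle g,f\rangle$ is a well-defined bounded functional on the subspace $\{P_1g:g\in\mathcal H\}$ of $L^2(\rho^n;\mathcal H)$. Let $U_1f$ be its Riesz representer in the closure of that subspace. Then $U_1f$ is linear in $f$, lies in $V_1$ almost surely, and has mean $f$.

If also $f\in\mathcal F_s$, then for every $l$,
$$\mathbb E\|U_1f\|^2=\sup_{[g]\le1}\langle g,f\rangle^2\le\sup_{[g]\le1}\sum_{j\le k}\mu_j^{s-2}\langle g,\varphi_j\rangle_\rho^2\le C\mu_l^{s-2}+\epsilon_l\,\mu_k^{s-2}.$$
Let $D_k$ be the infimum of the last expression over $l$. By Step 1, $D_k=o(\mu_k^{s-2})$. Define $U_i$ in the same way on block $i$.

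*Step 3: the ensemble.* Let $\hat c_j$ be the pooled mean of $y\varphi_j(x)$, clipped to $[-\mu_j^{s/2},\mu_j^{s/2}]$. Put
$$f_i=\sum_{j\le k}\hat c_j\,U_i\varphi_j,\qquad f=\sum_{j\le k}\langle f_*,\varphi_j\rangle_\rho\,\varphi_j.$$
Fix $k$ and let $m\to\infty$. The errors $\hat c_j-\langle f_*,\varphi_j\rangle_\rho$ are bounded and tend to zero in mean square, uniformly over $\mathcal F_s$. Each $\|U_i\varphi_j\|^2$ has a fixed integrable law. Truncating that variable shows that $\mathbb E\|f_i-U_if\|^2\to0$ uniformly.

By independence, $\mathbb E\|\frac1m\sum_iU_if-f\|^2\le D_k/m$. Also $\|f-f_*\|_\rho^2\le\mu_k^s$. Therefore
$$\limsup_m\sup_{\mathcal F_s}\mathcal E\le\mu_k^s,\qquad\limsup_m\sup_{\mathcal F_s}\mathbb E\Delta\le D_k .$$
Given $\epsilon>0$, apply (6) with $t=\epsilon D^{-1/(2-s)}$. The resulting $k$ has $D_k=o(D)$ as $D\to\infty$. So $\limsup_m\mathfrak R(D)\le\epsilon^sD^{-s/(2-s)}$ for all large $D$. $\blacksquare$

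### F. Proof of Corollary 2

In operator form, (4) reads
$$(T_i+\lambda_0)f_i=b_i-\frac t{m-1}\,T_i(m\bar f-f_i).$$
Rearranging shows that the functions $(1+t)f_i$ satisfy (8) with the stated $\gamma<1$ and $\nu$.

For the lower bound we may again take $\sigma=0$. If $t\le1/2$, then $q\le3$. Division by $1+t$ does not increase $\Delta$, so the proof of Theorem 4(b) applies.

If $t>1/2$, take $f_*=\mu_1^{s/2}\varphi_1$. The output is $Ff_*/(1+t)$ with $F\preceq I$. Its $\varphi_1$-coefficient is at most two thirds of that of $f_*$, so the risk is at least $\mu_1^s/9$. $\blacksquare$

### G. Proof of Lemma 1

Put $h=n^{-1/d}$ and $r_{jl}=|x_j-x_l|$. Fix a smooth function $\psi$ supported in the open unit ball, with $\psi(0)=1$. We construct functions $L_j$ with $L_j(x_l)=\delta_{jl}$ and set
$$w=\sum_{j\le n}g(x_j)L_j.$$
Since $h^{-2\beta}=n^\alpha$, it suffices to show that $\mathbb E\|w\|_{H^\beta(\mathbb R^d)}^2\le Ch^{-2\beta}\|g\|_\rho^2$.

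*Case $d\ge3$.* Let $I_j=\{l\ne j:r_{jl}<2h\}$ and
$$L_j(x)=\psi\Big(\frac{x-x_j}h\Big)\prod_{l\in I_j}\Big(1-\frac{(x-x_j)\cdot(x_l-x_j)}{r_{jl}^2}\Big).$$
Then $L_j(x_l)=\delta_{jl}$. In the variable $z=(x-x_j)/h$, the $l$-th affine factor and all its partial derivatives are bounded by $3h/r_{jl}$ on $|z|\le1$. For each fixed integer $k\ge0$, Leibniz's rule gives
$$\|L_j\|_{H^k}^2\le Ch^{d-2k}(1+|I_j|)^{2k}\prod_{l\in I_j}\frac{9h^2}{r_{jl}^2}.$$
The power of $r_{jl}$ does not depend on $k$. This is why the construction works for every $\beta$.

A point in the support of $L_j$ lies in at most $1+|I_j|$ of the supports. Using Cauchy–Schwarz pointwise, and then $1+|I_j|\le2^{|I_j|}$, we obtain
$$\|w\|_{H^k}^2\le Ch^{d-2k}\sum_{j\le n}g(x_j)^2\prod_{l\ne j}\Big(1+\frac{Ch^2}{r_{jl}^2}\mathbf 1\{r_{jl}<2h\}\Big).$$
Given $x_j$, the factors are independent. Since $d\ge3$, each has expectation at most
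$$1+Ch^2\int_{|z|<2h}|z|^{-2}\,dz\le1+\frac Cn.$$
The product therefore has bounded conditional expectation. As $nh^d=1$, we get $\mathbb E\|w\|_{H^k}^2\le Ch^{-2k}\|g\|_\rho^2$.

Apply this with $k=0$ and with $k=\lceil\beta\rceil$. For the latter value,
$$(1+|\omega|^2)^\beta\le h^{-2\beta}+h^{2k-2\beta}(1+|\omega|^2)^k.$$
Integrating against the squared modulus of the Fourier transform of $w$ gives the claim.

*Case $\beta<d$.* Let $r_j=\min\{h,\frac12\min_{l\ne j}r_{jl}\}$ and $L_j(x)=\psi((x-x_j)/r_j)$. The supports are disjoint, so any pair of points meets at most two of them. The Sobolev–Slobodeckij form of the norm, together with scaling, gives
$$\|w\|_{H^\beta}^2\le C\sum_{j\le n}g(x_j)^2\|L_j\|_{H^\beta}^2\le C\sum_{j\le n}g(x_j)^2r_j^{d-2\beta}.$$
For $t\le h$, a union bound gives $\mathbb P(r_j<t\mid x_j)\le C(t/h)^d$. Since $0<2\beta-d<d$, it follows that $\mathbb E[r_j^{d-2\beta}\mid x_j]\le Ch^{d-2\beta}$. Summing over $j$ finishes the proof. $\blacksquare$

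### H. Proof of Lemma 2

Let $a\ge0$. If $\langle f,(I+aT)f\rangle\le1$, then $\|f\|\le1$ and $\|f\|_\rho^2\le C/(1+a)$. By (1), there is a constant $\kappa\ge1$ such that
$$\sup_x\langle K_x,(I+aT)^{-1}K_x\rangle\le\phi(a):=\kappa(1+a)^{1/\alpha-1}.\tag{13}$$
In particular, $K_x\otimes K_x\preceq\kappa u^{-1/\alpha}(T+u)$ for every $u>0$. Set $C_2=(40\kappa\alpha)^\alpha$. We need two auxiliary lemmas.

**Lemma 3.** Let $u\ge N^{-\alpha}$ and $\ell\ge1$. Let $Z_1,\dots,Z_k$ be i.i.d. positive trace-class operators with $Z_j\preceq M(T+u)$ and $\mathbb EZ_j\preceq T$. With probability at least $1-CN^\alpha e^{-\ell}$,
$$\pm\Big(\frac1k\sum_jZ_j-\mathbb EZ_1\Big)\preceq\Big(\frac18+\frac{5M\ell}k\Big)(T+u).$$

*Proof.* We use the Bernstein inequality with intrinsic dimension [18, Theorem 7.7.1], which extends to Hilbert space by finite-dimensional compression [19]. It concerns independent centered self-adjoint operators $X_j$ with $\|X_j\|\le L$ and $\sum_j\mathbb EX_j^2\preceq V$. For $t\ge\|V\|^{1/2}+L/3$, it gives
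$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|>t\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).$$
Take
$$X_j=\frac1k(T+u)^{-1/2}(Z_j-\mathbb EZ_j)(T+u)^{-1/2},\qquad L=\frac Mk,\qquad V=L\,T(T+u)^{-1}.$$
Then $\|V\|\le L$ and $\operatorname{tr}V/\|V\|\le(u^{-1}+\mu_1^{-1})\operatorname{tr}T\le CN^\alpha$. Choose $t=\sqrt{2L\ell}+L\ell$. The exponent is at most $-\ell$, and $t\le\frac18+5L\ell$. $\blacksquare$

**Lemma 4.** If $\lambda\ge C_2n^{-\alpha}$, then $\mathbb E(T_1+\lambda)^{-1}\preceq(\frac{19}{20}T+\lambda)^{-1}$.

*Proof.* Let $Q_t=(I+\frac1{n\lambda}\sum_{j\le t}K_{x_j}\otimes K_{x_j})^{-1}$, so that $Q_n=\lambda(T_1+\lambda)^{-1}$. Define
$$a_0=0,\qquad\delta_t=\frac1{n\lambda+\phi(a_t)},\qquad a_{t+1}=a_t+\delta_t,\qquad G_t=(I+a_tT)^{-1}.$$
We show by induction that $\mathbb EQ_t\preceq G_t$. This is clear for $t=0$. With $x=x_{t+1}$, the Sherman–Morrison formula gives
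$$\langle g,Q_{t+1}g\rangle=\min_{z\in\mathbb R}\big[\langle g-zK_x,Q_t(g-zK_x)\rangle+n\lambda z^2\big].$$
Choose $z=\delta_t\langle K_x,G_tg\rangle$, which does not depend on $x_1,\dots,x_t$, and average over those points. By the induction hypothesis and (13), the result is at most $\langle g,G_tg\rangle-\delta_t\langle K_x,G_tg\rangle^2$. Averaging over $x$ gives
$$\mathbb EQ_{t+1}\preceq G_t-\delta_tG_tTG_t\preceq G_{t+1}.$$

It remains to bound $a_n$ from below. We have $a_n\le1/\lambda$ and $\delta_t\le1+a_t$. The second inequality implies $\phi(a_t)\le2\phi(a)$ for $a\in[a_t,a_{t+1}]$. Hence
$$n=\sum_{t<n}\delta_t\big(n\lambda+\phi(a_t)\big)\le n\lambda a_n+2\int_0^{1/\lambda}\phi(a)\,da\le n\lambda a_n+2\kappa\alpha\lambda^{-1/\alpha}.$$
The last term is at most $n/20$, so $\lambda a_n\ge19/20$. $\blacksquare$

*Proof of Lemma 2.* Write $A=T+\lambda$, $A_i=T_i+\lambda$ and $\widetilde A=\widetilde T+\lambda$. Define the positive operators
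$$W_i=(T_i-T)A_i^{-1}(T_i-T)=A_i-2A+AA_i^{-1}A .$$
Averaging over $i$ and using the definition of $\widetilde T$ gives
$$\widetilde T-\widehat T+\overline W=(\widetilde A-A)\widetilde A^{-1}(\widetilde A-A)\succeq0.\tag{14}$$
Lemma 4 gives
$$\mathbb EW_i\preceq A^2\big(\tfrac{19}{20}T+\lambda\big)^{-1}-A\preceq\tfrac1{19}T.\tag{15}$$

Put $\ell=(3\alpha+1)\log N$ and take $C_1$ large. We apply Lemma 3 to the operators $K_x\otimes K_x$ in three ways.

1. On the pooled sample with $u=\nu_0$, it gives $\widehat T\succeq T-\frac14(T+\nu_0)$.
2. On block $i$ with $u=(40\kappa\ell/n)^\alpha$, it gives $T_i\succeq T-\frac14(T+u)$. Since $u\le\ell^\alpha\lambda$, this implies $T\preceq2\ell^\alpha A_i$.
3. On block $i$ with $u=\nu_0$, it gives $T_i\preceq M_0(T+\nu_0)$, where $M_0=2+5\kappa\ell m/(C_1\log^2N)$.

Let $\mathcal G_i$ be the event that the conclusions of items 2 and 3 hold. It depends only on block $i$. On this event,
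$$W_i\preceq2T_iA_i^{-1}T_i+2TA_i^{-1}T\preceq2T_i+4\ell^\alpha T\preceq M(T+\nu_0),$$
where $M=2M_0+4\ell^\alpha$. Since $m\ge C_1\log^{\alpha+1}N$, we have $5M\ell/m\le1/16$ for large $C_1$.

Now apply Lemma 3 to $Z_i=\mathbf 1_{\mathcal G_i}W_i$ with $u=\nu_0$. By (15), when its conclusion and all the $\mathcal G_i$ hold,
$$\overline W\preceq\Big(\frac1{19}+\frac18+\frac1{16}\Big)(T+\nu_0)\preceq\frac14(T+\nu_0).$$
Combining this with item 1 and (14) gives $\widetilde T+\nu_0\succeq\frac12(T+\nu_0)$. We used Lemma 3 a total of $2m+2$ times, so the failure probability is at most $CN^{\alpha+1}e^{-\ell}=CN^{-2\alpha}$.

Set $\Gamma=2$ on the successful event and $\Gamma=1+\mu_1/\nu_0\le CN^\alpha$ elsewhere. Then $\mathbb E\Gamma^2\le C$, and $T+\nu_0\preceq\Gamma(\widetilde T+\nu_0)$ always holds. Since $\Gamma\ge1$, the inequality persists for all $\nu\ge\nu_0$. $\blacksquare$
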